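# Sharp Lower Bounds for Volatility Kriging in the Heterogeneous Spatiotemporal GARCH Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the volatility kriging predictor of the heterogeneous spatiotemporal GARCH model can be improved. Throughout, the model is known, returns have finite fourth moments, and errors are mean squared errors divided by the variance of the target. The answer depends on $N$, the kurtosis of the return at the target location divided by that of its innovation.

First, consider a sum of $M$ predictors, each an arbitrary function of the data from one group of sites. For every domain, innovation law, GARCH order and parameter surface, its error is at least $(1-1/N)^{M-1}$ times the product of the optimal errors of the groups. The constant is best possible, and linear kriging obeys a second sharp product bound.

Second, take Gaussian Matérn innovations of smoothness $\nu$ on the unit square, with constant GARCH parameters. The largest ratio, over all designs, between the errors of linear kriging and of the conditional expectation has order $1$, $1+\log N$ or $N^{\nu-1}$, according as $\nu<1$, $\nu=1$ or $\nu>1$. It is at most $2$ for the exponential covariance. For $\nu<2$, the same orders hold for sums of arbitrary functions of boundedly many sites. For $\nu>1$, a prescribed average accuracy requires order $N$ sites with linear kriging, against $N^{1/\nu}$ with the optimal predictor.

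## 1 Introduction

GARCH models (Bollerslev, 1986) infer the volatility of an asset from its own past returns. When those returns are unavailable, the information must come from related assets. Aouri and Otto (2025) make this possible by running a GARCH recursion at every point of a spatial domain, with location-dependent parameters and spatially correlated innovations. To predict at a new location, they krige the innovations of the ARMA equation for the squared returns, as Subba Rao (2008) did for autoregressions. Their predictor is therefore linear in the squared returns. These are far from Gaussian, so it is natural to ask how much accuracy is lost and what is needed to recover it.

Three strands of earlier work bear on this question.

1. *Prediction of transformed Gaussian fields.* Disjunctive kriging (Matheron, 1976) improves on linear kriging by transforming each observation before summing. The closest recent work is Bevilacqua and Araya (2026), who establish fixed-domain asymptotic optimality of kriging for sufficiently regular transformations of finitely many latent Gaussian fields. Such limits keep the transformation fixed while the sites become dense.
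2. *Moments and extremes of GARCH processes.* Orthogonal expansions and multivariate fourth moments are treated by Giraitis and Surgailis (2002) and He and Teräsvirta (2004). Mentemeier and Wintenberger (2022) show that volatilities with strongly correlated innovations can have asymptotically independent extremes.
3. *Complete Pick kernels.* Products of extremal functions control the zero sets of the associated function spaces (Shapiro and Shields, 1962; Agler and McCarthy, 2002).

In this paper, we prove bounds that hold for finite designs and have sharp dependence on the GARCH dynamics. In Gaussian kriging, two almost useless sites can combine linearly into a perfect predictor. We show that GARCH feedback rules this out, even if the data at each site are first processed in an arbitrary nonlinear way. For Matérn innovations, we then find the exact order of the worst loss of linear kriging. It is bounded for $\nu<1$ and grows with the kurtosis for $\nu\ge1$.

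The second-moment formula (3) and the orthogonal expansion in Appendix A.1 are standard. We observe that (3) is a complete Pick kernel, after which Theorem 1(ii) follows the Shapiro–Shields argument. To our knowledge, this connection, the nonlinear bound in Theorem 1(i), and Theorems 2 and 3 are new.

Section 2 sets out the model and states the results. Section 3 gives a closed-form illustration, and Section 4 concludes. All proofs are in the Appendix.

## 2 Heterogeneous Spatiotemporal GARCH Model

Let $\mathcal D$ be any set of locations, such as a region or the nodes of a network. For $s\in\mathcal D$ and $t\in\mathbb Z$, the model is

$$
Z_t(s)=\sigma_t(s)\eta_t(s),\qquad 
\sigma_t^2(s)=\omega(s)+\sum_{i=1}^q\alpha_i(s)Z_{t-i}^2(s)+\sum_{i=1}^p\beta_i(s)\sigma_{t-i}^2(s). \tag{1}
$$

### 2.1 Model Assumptions

**Assumption 1.** The fields $\eta_t(\cdot)$ are independent and identically distributed over time. At each location, $\mathbb E\eta_t(s)=0$, $\mathbb E\eta_t^2(s)=1$ and $0<\operatorname{Var}\eta_t^2(s)<\infty$.

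**Assumption 2.** At each location, $\omega>0$, $\alpha_i,\beta_i\ge0$, $\sum\alpha_i>0$ and $\sum\alpha_i+\sum\beta_i<1$. The process is the stationary causal solution of (1), and $\mathbb EZ_t^4(s)<\infty$.

Neither spatial stationarity nor smooth parameter surfaces are required. The fourth moment is needed for the covariances used in volatility kriging to exist.

Put $\xi_t=\eta_t^2-1$ and $\zeta_t=\sigma_t^2\xi_t$. At each location,

$$
\sigma_t^2=\mu+\sum_{i\ge1}\psi_i\zeta_{t-i},\qquad 
\sum_{i\ge1}\psi_iz^i=\frac{\sum\alpha_iz^i}{1-\sum\alpha_iz^i-\sum\beta_iz^i}, \tag{2}
$$

where $\mu=\mathbb E\sigma_t^2$. Let $g(s,s')=\mathbb E\,\xi_t(s)\xi_t(s')$ and $K(s,s')=\mathbb E\,\sigma_t^2(s)\sigma_t^2(s')$. The field $\zeta_t$ is uncorrelated over time and has spatial covariance $gK$. Multiplying (2) at two locations and solving for $K$ gives

$$
K(s,s')=\frac{\mu(s)\mu(s')}{1-\langle b(s),b(s')\rangle},\qquad b(s)=\psi(s)\otimes\xi_0(s)\in\ell^2\otimes L^2 . \tag{3}
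$$

In particular, $0<\|b(s)\|<1$. For a target location $s_0$, define

$$
c=\|b(s_0)\|^2,\qquad N=\frac1{1-c}=\frac{\text{kurtosis of }Z_t(s_0)}{\text{kurtosis of }\eta_t(s_0)} .
$$

For a Gaussian GARCH(1,1) process, $c=2\alpha^2/\{1-(\alpha+\beta)^2\}$.

The next assumption is imposed only where stated.

**Assumption 3.** The domain is $\mathcal D=[0,1]^2$. The field $\eta_t$ is Gaussian with Matérn correlation $\rho$, whose spectral density is

$$
f(x)=\frac{\nu\theta^2}{\pi}\,(1+\theta^2|x|^2)^{-\nu-1},\qquad x\in\mathbb R^2,\quad \nu,\theta>0 .
$$

### 2.2 Prediction at Unobserved Locations

The target is $Y=\sigma_t^2(s_0)$. The parameters and the innovation law are known, and the whole time series is observed at the sites $S=\{s_1,\dots,s_m\}$. The *error* of a class of predictors is the infimum of $\mathbb E(Y-F)^2/\operatorname{Var}Y$ over $F$ in the class. We write $\mathcal G_U$ for the $\sigma$-field generated by the series at the sites in $U$.

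| Error | Class of predictors |
|---|---|
| $\mathcal E_{\rm lin}$ | affine functions of all the squared observations |
| $\mathcal E(U_1,\dots,U_M)$ | sums $F_1+\dots+F_M$ with $F_i\in L^2(\mathcal G_{U_i})$ |
| $\mathcal E_j$ | such sums, over all subsets of $S$ with at most $j$ sites |
| $\mathcal E_{\rm opt}(U)$ | all of $L^2(\mathcal G_U)$ |

With $\mathcal E_{\rm opt}=\mathcal E_{\rm opt}(S)$, we have

$$
\mathcal E_{\rm opt}\le\dots\le\mathcal E_2\le\mathcal E_1\le\mathcal E_{\rm lin}\le1 .
$$

The class with $j=1$ contains disjunctive kriging. For general $j$, it contains every predictor based on $j$ neighbours and every fixed linear combination of such predictors.

Together with the constants, the squared observations and the variables $\zeta_{t'}(s_u)$ span the same closed space. Since $\zeta_t$ is uncorrelated over time, the best linear predictor replaces each $\zeta_{t-i}(s_0)$ in (2) by its kriged value. Hence

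$$
\mathcal E_{\rm lin}=\min_{\gamma\in\mathbb R^m}\frac{\mathbb E\{\zeta_t(s_0)-\sum_u\gamma_u\zeta_t(s_u)\}^2}{\mathbb E\,\zeta_t^2(s_0)} . \tag{4}
$$

This is the predictor of Aouri and Otto in its most favourable form, with exact covariances and no start-up error. The benchmark for it is also explicit.

**Proposition 1 (Optimal predictor).** *Under Assumptions 1 and 2, let*

$$
x_t=\mathbb E[\eta_t^2(s_0)\mid\eta_t(s_1),\dots,\eta_t(s_m)],\qquad w=\frac{\mathbb E\{\eta_t^2(s_0)-x_t\}^2}{\operatorname{Var}\eta_t^2(s_0)} .
$$

*Then $\hat\sigma_t^2=\mathbb E[Y\mid\mathcal G_S]$ satisfies*

$$
\hat\sigma_t^2=\omega(s_0)+\sum_i\alpha_i(s_0)\,x_{t-i}\,\hat\sigma_{t-i}^2+\sum_i\beta_i(s_0)\,\hat\sigma_{t-i}^2 ,
$$

*and its error is*

$$
\mathcal E_{\rm opt}=\frac{w}{1-c+cw}=\frac{Nw}{1+(N-1)w}. \tag{5}
$$

For Gaussian innovations, let $\hat\eta_t$ be the simple kriging predictor of $\eta_t(s_0)$, and let $v$ be its mean squared error. Then $x_t=\hat\eta_t^2+v$ and $w=1-(1-v)^2$. Since $2v(1-w)\le w\le2v$,

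$$
\tfrac12\min(1,2Nv)\le\frac{2Nv}{1+2Nv}\le\mathcal E_{\rm opt}\le2Nv . \tag{6}
$$

### 2.3 Product Lower Bounds

The first theorem limits what can be gained by adding up information from different parts of a network.

**Theorem 1 (Product bounds).** *Let Assumptions 1 and 2 hold.*

*(i) For any finite groups of sites $U_1,\dots,U_M$, possibly overlapping,*

$$
\mathcal E(U_1,\dots,U_M)\ \ge\ \Big(1-\frac1N\Big)^{M-1}\prod_{i=1}^M\mathcal E_{\rm opt}(U_i). \tag{7}
$$

*The constant is best possible. For every $M$, $N>1$ and $\varepsilon\in(0,1]$, there are a model and a sequence of designs with single-site groups along which each $\mathcal E_{\rm opt}(U_i)\to\varepsilon$ and the ratio of the two sides tends to one.*

*(ii) Let $r_u=K(s_0,s_u)/\{K(s_0,s_0)K(s_u,s_u)\}^{1/2}$. Then*

$$
\mathcal E_{\rm lin}\ \ge\ \prod_{u=1}^m(1-r_u^2). \tag{8}
$$

*For any distinct $r_1,\dots,r_m\in(0,1)$, equality holds in some heterogeneous Gaussian GARCH(1,1) model.*

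In the example proving sharpness of (7), any two of the sites determine $Y$ exactly. The obstruction therefore comes from the additive form of the predictor.

### 2.4 Efficiency under Matérn Innovations

For $N\ge1$, define

$$
L(N)=\begin{cases}1,&\nu<1,\\ 1+\log N,&\nu=1,\\ N^{\nu-1},&\nu>1,\end{cases}\qquad\qquad \Lambda(N)=N\,L(N).
$$

Constants $C$, and those implied by $\asymp$, depend only on $\nu$, $\theta$ and any indicated subscripts.

**Theorem 2 (Largest possible improvement).** *Let Assumptions 1–3 hold.*

*(i) For every target and design, $\mathcal E_1\le C\,L(N)\,\mathcal E_{\rm opt}$. If the GARCH parameters are constant in space, then also*

$$
\mathcal E_{\rm lin}\le C\,L(N)\,\mathcal E_{\rm opt}.
$$

*For $\nu=1/2$, both inequalities hold with $C=2$.*

*(ii) For every $N>1$, there are a design $S$ and a target $s_0\notin S$ such that, for all parameter surfaces with this value of $N$ at $s_0$,*

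$$
\mathcal E_{\rm lin}\ge\mathcal E_1\ge C^{-1}L(N)\,\mathcal E_{\rm opt}>0 .
$$

*(iii) Fix $j\ge1$. In the same sense as in (ii), one can achieve $\mathcal E_j\ge C_j^{-1}L(N)\,\mathcal E_{\rm opt}$ if $\nu<2$. If $\nu\ge2$, one can achieve $\mathcal E_j\ge C_{j,a}^{-1}N^{a}\,\mathcal E_{\rm opt}$ for any $a\in(0,1)$.*

Thus predictors with a bounded order of interaction are within a constant factor of optimal, uniformly over designs and GARCH parameters, exactly when $\nu<1$. Aouri and Otto simulate from the exponential covariance, $\nu=1/2$. With that covariance and constant parameters, no predictor has less than half the error (4).

The next theorem shows that a better placement of the sites does not remove the loss. Fix $\varepsilon\in(0,1)$. Let $m_{\rm lin}$, $m_1$ and $m_{\rm opt}$ be the smallest numbers of sites for which some design makes the corresponding error, averaged over $s_0\in[0,1]^2$, at most $\varepsilon$.

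**Theorem 3 (Number of sites).** *Under Assumptions 1–3 with constant GARCH parameters,*

$$
m_{\rm opt}\asymp_\varepsilon N^{1/\nu},\qquad 
m_{\rm lin}\asymp_\varepsilon m_1\asymp_\varepsilon\Lambda(N)^{1/\nu}=
\begin{cases}N^{1/\nu},&\nu<1,\\ N(1+\log N),&\nu=1,\\ N,&\nu>1.\end{cases}
$$

The designs in Theorem 2(iii) are specially constructed. For smoother fields, the product bound gives a loss on generic configurations as well.

**Corollary 1.** *Let Assumptions 1–3 hold, and let $s_0$ be an interior point. Let $\ell$ be an integer with $1\le\ell<\nu$, let $1\le j<\binom{\ell+2}{2}$, and put $m=\binom{\lfloor\nu\rfloor+2}{2}$. For almost every configuration $X\in(\mathbb R^2)^m$, the designs $S=s_0+N^{-1/(2\ell)}X$ satisfy*

$$
\liminf_{N\to\infty}\mathcal E_j>0,\qquad \mathcal E_{\rm opt}=O(N^{1-\nu/\ell}).
$$

**Remark 1.** The gain does not depend on observing the signs of the returns. In the expansion (9) below, replace each $\xi_{t'}(s_0)$ by its linear kriging predictor from the $\xi_{t'}(s_u)$. The result is a function of the squared data alone. By the proof of Proposition 1, its error is (5), with $w$ replaced by the relative kriging variance $w'$ of $\xi_t$.

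Under Assumption 3, $\xi_t$ has correlation $\rho^2$, so Lemma A.2 gives $w'\le Cv$. This predictor is therefore within a constant factor of $\mathcal E_{\rm opt}$, for all designs and all $N$. In particular, the linear predictor is in general not the conditional expectation given the squared data, as which Aouri and Otto (2025, Section 2.2) present it.

## 3 A Closed-Form Illustration

The loss is already substantial at moderate kurtosis. Take $\nu=5/2$, $\theta=1$, constant parameters, and the two sites $s_0\pm(h,0)$.

Suppose a unit-variance field has correlation $r(h)=\mathbb E\cos(hX)$ along this line, with $\mathbb EX^4<\infty$. As $h\to0$, its kriging variance at $s_0$ is

$$
\frac{2\operatorname{Var}\cos(hX)}{1+r(2h)}\sim\frac{h^4}{4}\operatorname{Var}(X^2).
$$

For $\eta_t$ we have $\mathbb EX^2=1/3$ and $\mathbb EX^4=1$, so $\operatorname{Var}(X^2)=8/9$. For $\zeta_t$, equation (13) below replaces $X$ by a sum $X'$ of $2k$ independent copies, where $k$ is geometric with mean $N$. Then $\mathbb EX'^2=2N/3$ and $\mathbb EX'^4=8N^2/3$. By (4) and (6),

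$$
\lim_{h\to0}\frac{\mathcal E_{\rm lin}}{\mathcal E_{\rm opt}}=\frac{20N^2/9}{2N\cdot8/9}=\frac{5N}{4}.
$$

| GARCH(1,1) parameters $(\alpha,\beta)$ | Return kurtosis $3N$ | Limiting ratio |
|---|---|---|
| $(0.10,\ 0.88)$ | 6.1 | 2.5 |
| $(0.15,\ 0.82)$ | 12.6 | 5.2 |
| $(0.15,\ 0.825)$ | 33.9 | 14.1 |

## 4 Conclusion

GARCH feedback imposes sharp product lower bounds on predictors that add up contributions from separate sites or groups. With Gaussian Matérn innovations and constant parameters, linear volatility kriging is uniformly within a constant factor of optimal for $\nu<1$. For $\nu\ge1$, its worst-case loss grows with the kurtosis. Kriging the standardised innovations first, and then running the GARCH recursion, removes the loss.

The results concern squared error with a known model, so the upper bounds do not include estimation error. The Matérn results exclude a nugget effect, whereas Theorem 1 allows one. For $\nu\ge2$ and general $j$, we show that the worst-case ratio $\mathcal E_j/\mathcal E_{\rm opt}$ grows polynomially in $N$, but we do not determine its exact order.

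## References

Agler, J. and McCarthy, J. E. (2002). *Pick Interpolation and Hilbert Function Spaces*. American Mathematical Society.

Aouri, A. and Otto, P. (2025). A heterogeneous spatiotemporal GARCH model: A predictive framework for volatility in financial networks. arXiv:2508.20101.

Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: Fixed-domain asymptotic optimality. arXiv:2610.24115.

Bogdan, K., Grzywny, T. and Ryznar, M. (2014). Density and tails of unimodal convolution semigroups. *Journal of Functional Analysis*, 266, 3543–3571.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *Journal of Econometrics*, 31, 307–327.

Fefferman, C., Israel, A. and Luli, G. K. (2014). The structure of Sobolev extension operators. *Revista Matemática Iberoamericana*, 30, 419–429.

Giraitis, L. and Surgailis, D. (2002). ARCH-type bilinear models with double long memory. *Stochastic Processes and their Applications*, 100, 275–300.

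He, C. and Teräsvirta, T. (2004). An extended constant conditional correlation GARCH model and its fourth-moment structure. *Econometric Theory*, 20, 904–926.

Matheron, G. (1976). A simple substitute for conditional expectation: The disjunctive kriging. In *Advanced Geostatistics in the Mining Industry*. Reidel.

Mentemeier, S. and Wintenberger, O. (2022). Asymptotic independence ex machina: Extreme value theory for the diagonal SRE model. *Journal of Time Series Analysis*, 43, 750–780.

Micchelli, C. A. and Wahba, G. (1981). Design problems for optimal surface interpolation. In *Approximation Theory and Applications*. Academic Press.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8, 273–303.

Shapiro, H. S. and Shields, A. L. (1962). On the zeros of functions with finite Dirichlet integral and some related function spaces. *Mathematische Zeitschrift*, 80, 217–229.

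Stein, M. L. (2011). When does the screening effect hold? *Annals of Statistics*, 39, 2795–2819.

Subba Rao, S. (2008). Statistical analysis of a spatio-temporal model with location-dependent parameters and a test for spatial stationarity. *Journal of Time Series Analysis*, 29, 673–694.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

## A Appendix

### A.1 Orthogonal Expansion of the Volatility

Let $\mathcal H$ be the Hilbert space of centred square-integrable functions of the field $\eta_0(\cdot)$. Let $W_U\subset\mathcal H$ consist of those that depend only on $(\eta_0(s))_{s\in U}$. Put

$$
\mathbf e=\xi_0(s_0)/\|\xi_0(s_0)\|,\qquad a_k=(1-c)c^{k-1}\quad(k\ge1).
$$

The weights $a_k$ form the geometric distribution with mean $N$.

**Lemma A.1.** *Under Assumptions 1 and 2,*

$$
\mathcal E(U_1,\dots,U_M)=\sum_{k\ge1}a_k\operatorname{dist}^2\Big(\mathbf e^{\otimes k},\ \sum_{i=1}^MW_{U_i}^{\otimes k}\Big).
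$$

*In particular, $\mathcal E_j$ and $\mathcal E_{\rm opt}$ depend on the parameter surfaces only through $N$.*

*Proof.* Iterating (2) at $s_0$ gives

$$
Y=\mu+\mu\sum_{k\ge1}\ \sum_{t>t_1>\dots>t_k}\psi_{t-t_1}\cdots\psi_{t_{k-1}-t_k}\,\xi_{t_1}\cdots\xi_{t_k}. \tag{9}
$$

The series converges in $L^2$, because the remainder after the terms of order less than $n$ is an orthogonal sum with squared norm $c^nK(s_0,s_0)$.

At each site, $\sigma_t^2$ is a function of the past returns, and the returns are functions of the innovations. Hence $\mathcal G_U$ is generated by the innovations at $U$.

By independence over time, the square-integrable functions of all the innovations have the Hoeffding decomposition $\bigoplus_I\mathcal H^{\otimes I}$, over finite sets $I\subset\mathbb Z$. In this decomposition, $L^2(\mathcal G_U)=\bigoplus_IW_U^{\otimes I}$. The approximation problem therefore splits over $I$.

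By (9), the $I$-component of $Y$ is a multiple of $\mathbf e^{\otimes I}$. The squares of the multiples with $|I|=k$ sum to $\mu^2c^k$. Dividing by $\operatorname{Var}Y=\mu^2c/(1-c)$ proves the formula. ∎

*Proof of Proposition 1.* Given $\mathcal G_S$, the variables $\eta_t^2(s_0)$ are independent over $t$ and have means $x_t$. Taking conditional expectations in (1) gives the recursion. The projection of $\mathbf e^{\otimes k}$ on $W_S^{\otimes k}$ has squared norm $(1-w)^k$. Thus $\mathcal E_{\rm opt}=\sum_ka_k\{1-(1-w)^k\}$, which is (5). ∎

### A.2 Proofs of the Product Bounds

*Proof of Theorem 1(i).*

**Step 1. The inequality.** Let $P_i$ be the orthogonal projection of $\mathcal H$ on $W_{U_i}$, and put $w_i=\|(\mathrm{Id}-P_i)\mathbf e\|^2$. For positive integers $n=(n_1,\dots,n_M)$ with $|n|=\sum n_i\le k$, define on $\mathcal H^{\otimes k}$

$$
Q_n=\Big[\bigotimes_{i=1}^M\Big(P_i^{\otimes(n_i-1)}\otimes(\mathrm{Id}-P_i)\Big)\Big]\otimes\mathrm{Id}^{\otimes(k-|n|)} .
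$$

Each $Q_n$ is an orthogonal projection. It annihilates every $W_{U_i}^{\otimes k}$, since it has a factor $\mathrm{Id}-P_i$.

These projections have orthogonal ranges. Indeed, suppose $n$ and $n'$ first differ at index $i$, with $n_i<n_i'$. At tensor position $n_1+\dots+n_i$, the factor of $Q_n$ is $\mathrm{Id}-P_i$, while that of $Q_{n'}$ is $P_i$. Therefore

$$
\operatorname{dist}^2\Big(\mathbf e^{\otimes k},\sum_iW_{U_i}^{\otimes k}\Big)\ge\sum_{|n|\le k}\|Q_n\mathbf e^{\otimes k}\|^2=\sum_{|n|\le k}\prod_{i=1}^Mw_i(1-w_i)^{n_i-1}. \tag{10}
$$

Since $\sum_{k\ge|n|}a_k=c^{|n|-1}$, Lemma A.1 yields

$$
\mathcal E(U_1,\dots,U_M)\ge\frac1c\prod_{i=1}^M\sum_{l\ge1}c^lw_i(1-w_i)^{l-1}=c^{M-1}\prod_{i=1}^M\frac{w_i}{1-c+cw_i}.
$$

By (5), this is (7).

When all $w_i$ equal $w$, the right side of (10) is $\mathbb P\{\mathrm{Bin}(k,w)\ge M\}$. The same summation therefore proves

$$
\sum_{k\ge1}a_k\,\mathbb P\{\mathrm{Bin}(k,w)\ge M\}=c^{M-1}\Big(\frac{Nw}{1+(N-1)w}\Big)^M . \tag{11}
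$$

**Step 2. Sharpness.** Let $\mathcal D=\mathbb R$, $s_0=0$ and $\eta_t(s)=\sqrt2\cos(\Phi_t-s/2)$, where the $\Phi_t$ are independent and uniform on $[0,2\pi]$. Take a constant ARCH(1) coefficient $\alpha$. Then $c=\alpha^2/\{2(1-\alpha^2)\}$ can be any number in $(0,1)$.

The unit vectors $\mathbf e(s)=\sqrt2\,\xi_0(s)=\sqrt2\cos(2\Phi_0-s)$ span a plane. The space $W_{\{s\}}$ consists of the centred even functions of $\Phi_0-s/2$. Hence the projection of $\mathbf e=\mathbf e(0)$ on it is $\cos(s)\,\mathbf e(s)$, and $w_i=\sin^2s_i$ for $U_i=\{s_i\}$.

Choose $s_*\in(0,\pi/2]$ so that $w=\sin^2s_*$ makes (5) equal to $\varepsilon$. Let distinct sites $s_1,\dots,s_M$ tend to $s_*$. Take an orthonormal basis $\mathbf u=\mathbf e(s_*)$, $\mathbf u'$ of the plane. Then $\mathbf e(s_i)$ is proportional to $\mathbf u+y_i\mathbf u'$, with distinct $y_i\to0$. Write

$$
(\mathbf u+y\mathbf u')^{\otimes k}=\sum_{l}y^l\,T_l,
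$$

where $T_l$ is the sum of the tensor words with $l$ letters $\mathbf u'$.

For $l<M$, the divided difference of this polynomial at $y_1,\dots,y_{l+1}$ belongs to $\sum_iW_{U_i}^{\otimes k}$ and converges to $T_l$. So the part of $\mathbf e^{\otimes k}$ with fewer than $M$ letters $\mathbf u'$ is reproduced in the limit. The remaining part has squared norm $\mathbb P\{\mathrm{Bin}(k,w)\ge M\}$. All distances are at most one, so Lemma A.1 and (11) give

$$
\limsup\mathcal E(U_1,\dots,U_M)\le c^{M-1}\varepsilon^M .
$$

This matches Step 1. Finally, any two of the vectors $\mathbf e(s_i)$ span the plane, so two sites predict $Y$ exactly. ∎

*Proof of Theorem 1(ii).*

**Step 1. The inequality.** Define

$$
D_u(s,s')=1-\frac{K(s,s_u)K(s_u,s')}{K(s,s')K(s_u,s_u)} .
$$

With $x=b(s)$, $y=b(s')$ and $z=b(s_u)$, formula (3) gives

$$
D_u(s,s')=\frac{(1-\|z\|^2)\langle x-z,y-z\rangle+\langle x-z,z\rangle\langle y-z,z\rangle}{(1-\langle x,z\rangle)(1-\langle y,z\rangle)} .
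$$

Thus $D_u$ is positive semidefinite, and it vanishes if either argument is $s_u$. The kernel $K(1-D_u)$ is positive semidefinite of rank one. With all products taken pointwise, the covariance of $\zeta_t$ decomposes as

$$
gK=gK\,D_1\cdots D_m+\sum_{u=1}^m gK(1-D_u)\,D_1\cdots D_{u-1}. \tag{12}
$$

Every term is positive semidefinite by the Schur product theorem. Evaluate the associated quadratic forms with coefficient $1$ at $s_0$ and $-\gamma_u$ at $s_u$. Whatever $\gamma$ is, the first term contributes $(gK)(s_0,s_0)\prod_u(1-r_u^2)$. Now (4) gives (8).

**Step 2. Equality.** Let $\eta_t(s)=\eta_t$ be a common standard normal shock, and take GARCH(1,1) parameters with $\alpha(s)+\beta(s)=0.9$. Then $g\equiv2$, and $b(s)$ is a fixed unit vector multiplied by $y(s)=\alpha(s)\sqrt{2/0.19}$. This number can take any value in $(0,1)$, and

$$
r_u=\frac{\sqrt{(1-y(s_0)^2)(1-y(s_u)^2)}}{1-y(s_0)y(s_u)} .
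$$

Any distinct $r_u\in(0,1)$ are thus obtained from distinct values $y(s_u)\in(y(s_0),1)$.

Each $D_u$ now has rank one. The $u$th summand in (12) therefore has the form $f_u(s)f_u(s')$, with $f_u(s_{u'})=0$ for $1\le u'<u$ and $f_u(s_u)\ne0$. The triangular system $f_u(s_0)=\sum_{u'}\gamma_{u'}f_u(s_{u'})$, $1\le u\le m$, has a solution. For these weights, only the first term of (12) contributes. ∎

### A.3 Auxiliary Results for Matérn Fields

Assumption 3 holds from now on. We regard $\eta=\eta_0$ as a field on $\mathbb R^2$ and write $G$ for its closed linear span. We identify $G$ with the reproducing kernel Hilbert space of $\rho$, so that $\langle\phi,\eta(s)\rangle=\phi(s)$. This is the Sobolev space $H^{\nu+1}(\mathbb R^2)$, with an equivalent norm (Wendland, 2005).

Put $V(r)=\int_{|x|\le r}|x|^2f(x)\,dx$. For $r\ge1/2$, this has order $r^{2-2\nu}$, $\log(4r)$ or $1$, according as $\nu<1$, $\nu=1$ or $\nu>1$.

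**Lemma A.2.** *For all $k\ge1$, the spectral density $f^{*k}$ of $\rho^k$ satisfies $f^{*k}\le C\Lambda(k)f$. For $\nu=1/2$, it satisfies $f^{*k}\le kf$.*

*Proof.* For $|x|\le2$, use $f^{*k}\le\sup f$.

For $r=|x|/2\ge1$, we pass from tails to densities by unimodality, as in Bogdan et al. (2014). Both $f$ and $f^{*k}$ are scale mixtures of centred isotropic Gaussian densities, so they decrease radially. If $X_1,\dots,X_k$ are independent with density $f$, it follows that

$$
3\pi r^2f^{*k}(x)\le\mathbb P(|X_1+\dots+X_k|\ge r).
$$

It suffices to bound this probability by $C\Lambda(k)r^{-2\nu}$, and we may assume $r^{2\nu}\ge\Lambda(k)$.

Let $n=\lfloor\nu\rfloor+1$ and $X_i'=X_i\mathbf 1\{|X_i|\le r\}$. These variables are centred, and Rosenthal's (1970) inequality states that

$$
\mathbb E\Big|\sum_i X_i'\Big|^{2n}\le C\big\{k\,\mathbb E|X_1'|^{2n}+(k\,\mathbb E|X_1'|^2)^n\big\}.
$$

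We have $\mathbb P(|X_1|>r)\le Cr^{-2\nu}$ and $\mathbb E|X_1'|^{2n}\le Cr^{2n-2\nu}$. By Markov's inequality, the probability is at most

$$
Ckr^{-2\nu}+C\{kV(r)/r^2\}^n .
$$

The first term has the required size. For the second, there are three cases.

- If $\nu<1$, then $n=1$ and the term is at most $Ckr^{-2\nu}$.
- If $\nu>1$, then $k\le r^2$ and the term is at most $C(k/r^2)^\nu$.
- If $\nu=1$, the term is at most $Cr^{-2}k^2\{(1+\log r)/r\}^2$. The expression in braces decreases in $r$. Evaluating it at $\sqrt{\Lambda(k)}\le k$ gives the bound $C\Lambda(k)r^{-2}$.

For $\nu=1/2$, we have $\rho^k(s)=\exp(-k|s|/\theta)$. Hence

$$
\frac{f^{*k}(x)}{f(x)}=k\Big(\frac{1+\theta^2|x|^2}{k^2+\theta^2|x|^2}\Big)^{3/2}\le k. \qquad\blacksquare
$$

The next lemma collects standard estimates for the kriging variance $v$ of $\eta(s_0)$.

**Lemma A.3.**

*(a) If $\phi\in G\setminus\{0\}$ vanishes on $S$, then $v\ge\phi(s_0)^2/\|\phi\|^2$. In particular, $v\ge C^{-1}\operatorname{dist}(s_0,S)^{2\nu}$.*

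*(b) Suppose that weights with $\sum|\gamma_u|\le A$, on sites within distance $Ah$ of $s_0$, reproduce the value at $s_0$ of every polynomial of degree at most $\lfloor\nu\rfloor$. Then $v\le C_Ah^{2\nu}$. In particular, a regular square grid of $m$ sites gives $v\le Cm^{-\nu}$ throughout $\mathcal D$.*

*Proof.* For (a), apply the Cauchy–Schwarz inequality to

$$
\phi(s_0)=\Big\langle\phi,\ \eta(s_0)-\sum_u\gamma_u\eta(s_u)\Big\rangle .
$$

A smooth bump of height one, rescaled to radius $h\le\sqrt2$, has squared norm at most $Ch^{-2\nu}$. This gives the second claim.

For (b), Taylor's formula gives

$$
\Big|e^{i\langle x,s_0\rangle}-\sum_u\gamma_ue^{i\langle x,s_u\rangle}\Big|\le C_A\min\big(1,|hx|^{\lfloor\nu\rfloor+1}\big).
$$

Square this and integrate against $f(x)\le C|x|^{-2\nu-2}$. On a grid, use local tensor-product Lagrange interpolation. Grids too small for this are covered by $v\le1$. ∎

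Two consequences will be used repeatedly. First, suppose the parameters are constant. Then $g=2\rho^2$, and (3) shows that $\zeta_t$ has correlation

$$
\frac{(1-c)\rho^2}{1-c\rho^2}=\sum_{k\ge1}a_k\rho^{2k}. \tag{13}
$$

Insert the kriging weights of $\eta$ into (4). The spectral representation and Lemma A.2 give

$$
\mathcal E_{\rm lin}\le Cv\sum_ka_k\Lambda(2k)\le C\Lambda(N)\,v,\qquad\text{and}\qquad \mathcal E_{\rm lin}\le2Nv\ \text{ if }\nu=\tfrac12 . \tag{14}
$$

Here we used $\Lambda(2k)\le(1+2k/N)^{\nu+1}\Lambda(N)$, and the fact that each moment of $k/N$ under $(a_k)$ is bounded uniformly in $N$.

Second, allow arbitrary parameters, and let $G_U=\operatorname{span}\{\eta(s):s\in U\}$. Identify the second Wiener chaos isometrically with the symmetric part of $G^{\otimes2}$, so that $\mathbf e=\eta(s_0)^{\otimes2}$. The orthogonal projection on this chaos fixes $\mathbf e$ and maps $W_U$ into $G_U^{\otimes2}$. Applying it to each tensor factor in Lemma A.1 gives

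$$
\mathcal E_j\ge\sum_{k\ge1}a_k\,d_j(2k),\qquad d_j(n)=\operatorname{dist}^2\Big(\eta(s_0)^{\otimes n},\sum_{U\subset S,\ |U|\le j}G_U^{\otimes n}\Big). \tag{15}
$$

### A.4 Proofs of the Efficiency Results

*Proof of Theorem 3.* The upper bounds follow on regular grids from Lemma A.3(b), (6) and (14). Since $m_1\le m_{\rm lin}$, it remains to bound $m_{\rm opt}$ and $m_1$ from below.

**Step 1. Optimal prediction.** For any $m$ sites, the points at distance at least $\{(1-\varepsilon)/(2\pi m)\}^{1/2}$ from $S$ have area at least $(1+\varepsilon)/2$. At these points, Lemma A.3(a) gives $2Nv\ge y$, where $y=C_\varepsilon^{-1}Nm^{-\nu}$. If the average error is at most $\varepsilon$, then (6) implies

$$
\frac{y}{1+y}\le\frac{2\varepsilon}{1+\varepsilon}<1 .
$$

Thus $y$ is bounded, and $m\ge C_\varepsilon^{-1}N^{1/\nu}$.

**Step 2. Additive prediction.** We use a dimension argument of the type in Micchelli and Wahba (1981). For a unit vector $T\in G^{\otimes n}$, the integral $\int_{\mathcal D}\langle T,\eta(s)^{\otimes n}\rangle^2ds$ is at most the norm of the integral operator with kernel $\rho^n(s-s')$ on $\mathcal D$. Since $\rho\ge0$, that norm is at most

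$$
I_n=\int_{|s|\le\sqrt2}\rho^n(s)\,ds .
$$

Now $\rho^n\le\exp\{-n(1-\rho)\}$, and

$$
1-\rho(s)=\int(1-\cos\langle x,s\rangle)f(x)\,dx\ge C^{-1}|s|^2V(1/|s|).
$$

It follows that $I_n\le C\Lambda(n)^{-1/\nu}$. For $\nu\ne1$, this is a change of variables. For $\nu=1$, the region $|s|\le n^{-1/4}$ contributes at most $C/\{n(1+\log n)\}$, and the rest contributes at most $C\exp(-\sqrt n/C)$.

The space defining $d_1(n)$ has dimension at most $m$ and does not depend on $s_0$. Summing over an orthonormal basis of it gives

$$
\int_{\mathcal D}\{1-d_1(n)\}\,ds_0\le mI_n .
$$

Since $a_k\le1/N$, the indices $k\le(1-\varepsilon)N/2$ have total weight at most $(1-\varepsilon)/2$. For all other indices, $\Lambda(2k)\ge C_\varepsilon^{-1}\Lambda(N)$. By (15),

$$
1-\int_{\mathcal D}\mathcal E_1\,ds_0\le\frac{1-\varepsilon}{2}+C_\varepsilon\, m\,\Lambda(N)^{-1/\nu}.
$$

An average error of at most $\varepsilon$ therefore forces $m\ge C_\varepsilon^{-1}\Lambda(N)^{1/\nu}$. ∎

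*Proof of Theorem 2(i) and (ii).* For constant parameters, combine (14) and $\mathcal E_{\rm lin}\le1$ with the first inequality in (6). This gives (i), including $C=2$ for $\nu=1/2$. For arbitrary surfaces, Lemma A.1 shows that freezing the parameters at $s_0$ changes neither $\mathcal E_1$ nor $\mathcal E_{\rm opt}$. The bound on $\mathcal E_1$ follows.

For (ii), note that $\mathcal E_{\rm opt}>0$ whenever $s_0\notin S$, by Lemma A.3(a). Bounded values of $N$ are covered by $\mathcal E_1\ge\mathcal E_{\rm opt}$.

For large $N$, apply Theorem 3 with $\varepsilon=1/2$, and take the largest square grid with fewer than $m_1$ sites. It has $m\asymp\Lambda(N)^{1/\nu}$ sites, and some target has $\mathcal E_1>1/2$. At that target,

$$
\mathcal E_{\rm opt}\le CNm^{-\nu}\le C/L(N).
$$

By Lemma A.1, both bounds hold for all surfaces with this value of $N$ at the target. ∎

*Proof of Theorem 2(iii).* The claim is immediate if $\nu<1$ or $N\le2$, so assume $\nu\ge1$ and $N>2$. Put $\nu'=\nu$ if $\nu<2$, and $\nu'=1+a$ otherwise.

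Move the origin to the centre of the square, and set

$$
h=\tfrac14\Lambda(N)^{-1/(2\nu)},\qquad s_0=(0,h).
$$

For small $\delta>0$, take the design

$$
S_\delta=\big\{z_u=(u\delta,(-1)^u\tau):\ u\in\mathbb Z,\ |u\delta|\le\tfrac14\big\},\qquad \tau=\delta^{\nu+1/3}.
$$

We let $\delta\to0$ with $N$ fixed. The whole design will reveal an averaged derivative across the horizontal axis, which no bounded group of sites can recover. Derivative information also underlies failures of screening in Stein (2011), and nearly collinear sets are used against bounded-depth extension operators by Fefferman et al. (2014).

**Step 1. The whole design predicts well.** Fix $\chi\in C_c^\infty(-1,1)$ with $\int\chi=1$, and put $\hat\chi(y)=\int\chi(z)e^{iyz}dz$. Consider

$$
F_\delta=\frac{\delta}{h\tau}\sum_u(-1)^u\chi(u\delta/h)\,\eta(z_u).
$$

We use the isometry $\eta(s)\mapsto e^{i\langle x,s\rangle}$ into $L^2(f)$. By Poisson summation, it maps $F_\delta$ to

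$$
\frac{i\sin(\tau x_2)}{\tau}\sum_{l\text{ even}}\hat\chi\big(h(x_1+\pi l/\delta)\big)+\frac{\cos(\tau x_2)}{\tau}\sum_{l\text{ odd}}\hat\chi\big(h(x_1+\pi l/\delta)\big).
$$

We have $\int f\,dx_2\le C(1+|x_1|)^{-2\nu-1}$, and $\hat\chi$ decreases rapidly. Hence the term with index $l\ne0$ has norm at most $C_h\tau^{-1}(\delta/|l|)^{\nu+1/2}$. These norms sum to $O(\delta^{1/6})$. The term with $l=0$ tends to $ix_2\hat\chi(hx_1)$ in $L^2(f)$, by dominated convergence.

Predict $\eta(s_0)$ by $\eta(z_0)+hF_\delta$. Since $f(x)\le C|x|^{-2\nu'-2}$, the substitution $y=hx$ gives

$$
\limsup_{\delta\to0}v\le Ch^{2\nu'}\int_{\mathbb R^2}\big|e^{iy_2}-1-iy_2\hat\chi(y_1)\big|^2\,|y|^{-2\nu'-2}\,dy .
$$

The squared modulus is $O(|y|^4)$ near zero and at most $C(1+y_2^2|\hat\chi(y_1)|^2)$ everywhere. The integral is finite because $1\le\nu'<2$. By (6),

$$
\limsup_{\delta\to0}\mathcal E_{\rm opt}\le CNh^{2\nu'} . \tag{16}
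$$

**Step 2. A test function.** We construct $\phi\in C_c^\infty(\mathbb R^2)$ of unit norm in $G$, vanishing on the horizontal axis, such that

$$
p_h:=\phi(s_0)^2\ge\frac1{CN}. \tag{17}
$$

Let $B_1$ be smooth, equal to one on the unit disc, and supported in the disc of radius two. Write $s^{(2)}$ for the vertical coordinate of $s$.

If $\nu>1$, normalise $s^{(2)}B_1(s)$. This gives $p_h\ge h^2/C$, which is (17).

If $\nu=1$, choose $J$ with $2^{-J-1}<h\le2^{-J}$, and normalise

$$
\sum_{l=0}^Js^{(2)}B_1(2^ls).
$$

Its value at $s_0$ is $h(J+1)$. The second derivatives of the $l$th summand are supported in the annulus $2^{-l}\le|s|\le2^{1-l}$, and their $L^2$ norms do not depend on $l$. The lower-order norms decrease geometrically in $l$. The squared $H^2$ norm of the sum is therefore at most $C(J+1)$. Thus $p_h\ge h^2(J+1)/C$, which again gives (17).

**Step 3. A tensor orthogonal to small groups.** We view $T\in G^{\otimes n}$ as a function of $n$ locations, through

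$$
T(y_1,\dots,y_n)=\langle T,\eta(y_1)\otimes\dots\otimes\eta(y_n)\rangle .
$$

We construct tensors $T_\delta\to\phi^{\otimes(j+1)}$ that vanish at every $(j+1)$-tuple from $S_\delta$ with a repeated entry.

Let $B_0$ be smooth, supported in the open disc of radius $1/2$, with $B_0(0)=1$. Put

$$
\phi_u(s)=\phi(z_u)\,B_0\big((s-z_u)/\delta\big).
$$

The supports are disjoint, and $|\phi(z_u)|\le C_h\tau$. Hence, for integers $r\ge0$,

$$
\Big\|\sum_u\gamma_u\phi_u\Big\|_{H^r}^2\le C_{h,r}\,\tau^2\delta^{2-2r}\sum_u\gamma_u^2 .
$$

By log-convexity of Sobolev norms, this also holds for $r=\nu+1$. The Gram matrix $\Gamma$ of the $\phi_u$ in $G$ therefore has operator norm $O(\delta^{2/3})$, and it has $O(1/\delta)$ rows. For every $l\ge2$ and small $\delta$,

$$
\Big\|\sum_u\phi_u^{\otimes l}\Big\|^2=\sum_{u,u'}\Gamma_{uu'}^{\,l}\le\sum_{u,u'}\Gamma_{uu'}^2=O(\delta^{1/3}). \tag{18}
$$

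Expanding $\prod_{i<i'}(1-\mathbf 1\{u_i=u_{i'}\})$ gives

$$
\mathbf 1\{u_1,\dots,u_{j+1}\text{ distinct}\}=1+\sum_\Pi n_\Pi\,\mathbf 1\{u\text{ is constant on each block of }\Pi\}.
$$

Here $\Pi$ runs over the partitions of $\{1,\dots,j+1\}$ having a block of size at least two, and the integers $n_\Pi$ do not depend on $\delta$.

Let $T_\Pi$ be the tensor that places $\phi$ on each singleton block and $\sum_u\phi_u^{\otimes l}$ on each block of size $l\ge2$. Define

$$
T_\delta=\phi^{\otimes(j+1)}+\sum_\Pi n_\Pi T_\Pi .
$$

By (18), $T_\delta\to\phi^{\otimes(j+1)}$. Since $\phi_u(z_{u'})=\phi(z_u)\mathbf 1\{u=u'\}$, we also have

$$
T_\delta(z_{u_1},\dots,z_{u_{j+1}})=\mathbf 1\{u_1,\dots,u_{j+1}\text{ distinct}\}\prod_i\phi(z_{u_i}).
$$

**Step 4. Bounded interactions predict poorly.** Write $\eta(s_0)=\phi(s_0)\phi+\phi^\perp$, with $\phi^\perp$ orthogonal to $\phi$. Expand the $n$th tensor power, and let $R$ be the sum of the terms with more than $j$ factors $\phi$. Then

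$$
\|R\|^2=\langle R,\eta(s_0)^{\otimes n}\rangle=\mathbb P\{\mathrm{Bin}(n,p_h)\ge j+1\}.
$$

In each term of $R$, replace the first $j+1$ factors $\phi$ by $T_\delta$, placed in the same tensor positions. This produces $R_\delta\to R$.

If an $n$-tuple from $S_\delta$ has at most $j$ distinct entries, then any $j+1$ of its positions contain a repetition. So $R_\delta$ is orthogonal to $G_U^{\otimes n}$ whenever $U\subset S_\delta$ and $|U|\le j$. By the Cauchy–Schwarz inequality,

$$
\liminf_{\delta\to0}d_j(n)\ge\mathbb P\{\mathrm{Bin}(n,p_h)\ge j+1\}.
$$

The right side increases with $n$. Combining (15), Fatou's lemma, (11) and (17), and using $c>1/2$, we get

$$
\liminf_{\delta\to0}\mathcal E_j\ge c^{\,j}\Big(\frac{Np_h}{1+(N-1)p_h}\Big)^{j+1}\ge C_j^{-1}.
$$

The right side of (16) is at most $C/L(N)$ if $\nu<2$, and at most $C_aN^{-a}$ otherwise. A sufficiently small $\delta$ proves (iii). ∎

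*Proof of Corollary 1.* Constants here may also depend on $X$ and $j$. Almost every $X$ has two properties:

- It is unisolvent for polynomials of degree at most $\lfloor\nu\rfloor$.
- Each $j$-point subset lies in the zero set of a polynomial $P$ of degree at most $\ell$ with $P(0)=1$.

The second holds because $j+1\le\binom{\ell+2}{2}$, so the origin and $j$ generic points impose independent conditions on such polynomials.

Put $h=N^{-1/(2\ell)}$. The first property, Lemma A.3(b) and (6) give $\mathcal E_{\rm opt}\le CNh^{2\nu}=CN^{1-\nu/\ell}$.

For a $j$-point subset $U\subset S$, take the corresponding $P$, and multiply $h^\ell P((s-s_0)/h)$ by a fixed smooth cutoff equal to one on $\mathcal D$. The result vanishes on $U$, equals $h^\ell$ at $s_0$, and has bounded norm in $G$. By Lemma A.3(a), the kriging variance from $U$ is at least $1/(CN)$. Hence $\mathcal E_{\rm opt}(U)\ge1/C$, by (6).

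Theorem 1(i), applied to the $\binom mj$ such subsets, shows that $\mathcal E_j$ stays bounded away from zero. ∎
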